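# Sharp Bounds on the Advantage of Greedy Coordinate Updates for Optimizing with Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare greedy block selection with the best fixed sampling distribution for fixed-step block coordinate descent on convex problems with $n$ variables, $m$ linear equality constraints and blocks of size $\tau>m$. The distribution may depend on the problem but not on the iterates. On strongly convex quadratics, we show that greedy selection improves the worst-case linear rate constant by a factor of at most $\frac{\pi}{2}\cdot\frac{\tau}{\tau-m}$, and that this value is sharp as $n\to\infty$. For 2-coordinate updates with a sum constraint, the supremum of the factor is $\pi-o(1)$ on strongly convex quadratics, $(4+o(1))\ln n$ on convex quadratics, and $n-1$ on smooth strongly convex functions. Adding bound constraints raises it to order $n^2$. The main tool is a procedure for sampling blocks according to prescribed coordinate weights under arbitrary equality constraints.

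## 1. Introduction

Block coordinate descent (BCD) minimizes a function by changing a few variables at a time. We consider it for the problem

$$\min_{x\in\mathbb R^n} f(x),\quad\text{subject to } Ax=c, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and each iteration changes $\tau>m$ variables. The best known case is a sum constraint with $\tau=2$. With additional bounds on the variables, this is the setting of SVM solvers such as LIBSVM [3], which choose their pairs greedily.

The usual justification for greedy selection is a comparison of linear rates. Without constraints, Nutini et al. [13] showed that the greedy rate is governed by strong convexity in the 1-norm. Stich et al. [17] gave examples where the gain over uniform sampling is any factor between 1 and $n$. For a sum constraint, the paper [2] and its extension [14] identified greedy 2-coordinate updates with steepest descent in the 1-norm. This gives a rate with no explicit dependence on $n$ under a Polyak-Łojasiewicz (PL) inequality. By comparing with an upper bound for uniform sampling, [14] reports a gain of order between $n$ and $n^2$.

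Random selection need not be uniform, however. Optimized probabilities have been studied without constraints [7, 15], and general sampling distributions have been studied with constraints [9, 10]. The greedy rate is at least as good as that of every fixed distribution, as Gower et al. [6] observe for linear systems. For unconstrained separable quadratics, the formulas of [13] and [15] coincide. These works leave open how large the gain over the *best* distribution can be. That gain measures the value of looking at the current gradient before choosing a block.

We determine this gain for BCD with step size $1/L$. The table gives the supremum of the ratio between the two rate constants. In the first two rows, $m$ and $\tau$ are fixed and $n\to\infty$. In the third, every $m$ columns of $A$ are linearly independent.

| Objective | General $m,\tau$ | Sum constraint, $\tau=2$ |
|---|---|---|
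| Strongly convex quadratic | $\left(\frac\pi2-o(1)\right)\frac{\tau}{\tau-m}$ | $\pi-o(1)$ |
| Convex quadratic | $(2+o(1))\frac{\tau}{\tau-m}\ln n$ | $(4+o(1))\ln n$ |
| Smooth strongly convex | $\frac{n-m}{\tau-m}$ | $n-1$ |

The upper bounds hold for every $A$ and involve no condition number. In particular, on strongly convex quadratics, two independent random draws attain the dimension-independent rate of [2, 14] up to the factor $\pi$. We also show that, on each instance, the two rate constants determine the worst-case number of iterations needed to halve the error, up to absolute constants. The table therefore compares the methods as well as their guarantees. Finally, with bound constraints the ratio of rate constants can have order $n^2$, even for strongly convex quadratics.

The factor $\pi/2$ comes from the little Grothendieck inequality [8], through Nesterov's rounding argument [11]. For $m=0$, the first row is essentially a reinterpretation of that inequality, and our examples for it adapt the Gaussian example showing its sharpness [1, 8]. The main new ingredient is a sampler that handles the constraints at the exact cost $\tau/(\tau-m)$. It combines Tillé's elimination procedure from survey sampling [18] with the deletion step of reverse iterative volume sampling [5]. Related weighted forms of volume sampling are used in experimental design [12].

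## 2. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Products, quotients, minima and roots of vectors are entrywise. Throughout, $0\le m<\tau\le n$, and

$$V=\ker A,\qquad s=\tau-m,\qquad N=\frac{n-m}{s}.$$

For $b\subseteq\{1,\dots,n\}$, let $V_b$ be the space of vectors in $V$ supported on $b$. The orthogonal projectors onto $V$ and $V_b$ are $P$ and $P_b$. The set $\mathcal B$ of *blocks* consists of all $b$ with $|b|=\tau$, and

$$\|g\|_*=\max_{b\in\mathcal B}\|P_bg\|.$$

We say that $A$ is in *general position* if every $m$ of its columns are linearly independent. Then $\dim V_b=s$ for every block.

We assume that $f$ is differentiable, is convex and nonconstant on the feasible set, and attains its minimum $f^*$ there. We put $\Delta(x)=f(x)-f^*$. We also assume that

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2$$

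for all feasible $x$, all $b\in\mathcal B$ and all $d\in V_b$. Minimizing this bound over $V_{b^k}$ gives the BCD update and its progress bound:

$$x^{k+1}=x^k-\tfrac1LP_{b^k}\nabla f(x^k),\qquad f(x^{k+1})\le f(x^k)-\tfrac1{2L}\|P_{b^k}\nabla f(x^k)\|^2. \tag{2}$$

The greedy (GS-q) rule maximizes $\|P_b\nabla f(x^k)\|$. A fixed sampling rule draws blocks independently from a distribution $\nu$ on $\mathcal B$.

**Definition 1** *With infima over feasible $x$ such that $\Delta(x)>0$, let*

$$\mu_G=\inf_x\frac{\|\nabla f(x)\|_*^2}{2\Delta(x)},\qquad \mu_\nu=\inf_x\frac{\mathbb E_{b\sim\nu}\|P_b\nabla f(x)\|^2}{2\Delta(x)},\qquad \mu_R=\max_\nu\mu_\nu .$$

*When $\mu_G>0$, the advantage of greedy selection is $\operatorname{Adv}(f)=\mu_G/\mu_R$.*

The maximum exists because $\mu_\nu$ is upper semicontinuous in $\nu$. Clearly $\operatorname{Adv}(f)\ge1$. By (2), greedy selection and fixed sampling satisfy, respectively,

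$$\Delta(x^k)\le\Big(1-\frac{\mu_G}{L}\Big)^k\Delta(x^0),\qquad \mathbb E\,\Delta(x^k)\le\Big(1-\frac{\mu_\nu}{L}\Big)^k\Delta(x^0). \tag{3}$$

For $A=\mathbf 1^T$ and $\tau=2$ we have $\|P_{\{i,j\}}g\|^2=(g_i-g_j)^2/2$. In this case $\mu_G=2\mu_1$, where $\mu_1$ is the best proximal-PL constant in the 1-norm of [2, 14].

## 3. Algorithm and Theoretical Results

We first show that these constants describe the behavior of BCD on each problem.

Let $T_{\rm ad}$ be the least $k$ such that, from every feasible $x^0$, some sequence of $k$ updates (2) halves $\Delta$. The blocks may be chosen with full knowledge of $f$ and $x^0$.

Let $T_{\rm ob}$ be the least $k$ such that some random sequence of $k$ blocks, whose law does not depend on $x^0$, halves $\Delta$ in expectation from every feasible $x^0$. This includes cyclic orders, random permutations and time-varying distributions.

**Proposition 2** *If $\mu_G>0$, then*

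$$\frac{L}{8\mu_G}\le T_{\rm ad}\le\frac{2L}{\mu_G},\qquad \frac{L}{8\mu_R}\le T_{\rm ob}\le\frac{2L}{\mu_R}.$$

*The upper bounds are achieved by the greedy rule and by fixed sampling. In particular, $T_{\rm ob}/T_{\rm ad}$ is within a factor of 16 of $\operatorname{Adv}(f)$.*

**Proof** The upper bounds come from (3). The lower bounds follow by controlling the total progress through the initial gradient. See Appendix A.2. ■

To bound the advantage we need a good distribution on blocks. A natural way to specify one is through a weight for each coordinate. The difficulty is that the progress on a block also depends on its columns of $A$. The following algorithm accounts for both by deleting one coordinate at a time.

**Algorithm 1** Elimination sampling under equality constraints

*Input:* weights $q\in(0,1]^n$ with $\sum_iq_i=s$.

1. For $r=s,\dots,n-m$, choose $\lambda_r$ so that $q^{(r)}=\min(\mathbf 1,\lambda_rq)$ has sum $r$, taking $\lambda_s=1$. Set $w^{(r)}=q/q^{(r)}$.
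2. Set $b=\{1,\dots,n\}$.
3. For $r=n-m,\dots,s+1$ in decreasing order, let $\Pi$ be the orthogonal projector onto $\{d/\sqrt{w^{(r-1)}}:d\in V_b\}$. Delete from $b$ one coordinate $i$, drawn with probability proportional to $\big(1-q_i^{(r-1)}/q_i^{(r)}\big)\Pi_{ii}$.
4. Return $b$.

The algorithm uses polynomially many arithmetic operations and never evaluates $f$.

### 3.1. Convergence Analysis

The analysis has two steps. We first bound the expected progress of Algorithm 1 by a weighted least-squares residual of the gradient. We then show that, for quadratics, suitable weights make this residual large in terms of $\mu_G$.

#### 3.1.1. PROGRESS OF ELIMINATION SAMPLING

**Lemma 3** *Algorithm 1 is well defined and returns a block with $\dim V_b=s$. For every $g\in\mathbb R^n$,*

$$\mathbb E\|P_bg\|^2\ \ge\ \min_{y\in V^\perp}\sum_iw_i^{(n-m)}(g_i-y_i)^2\ \ge\ \min_{y\in V^\perp}\sum_iq_i(g_i-y_i)^2. \tag{4}$$

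**Proof** Fix $g$. For a subspace $W$ and positive weights $w$, define

$$\Phi(W,w)=\min_{y\in W^\perp}\sum_iw_i(g_i-y_i)^2 .$$

The orthogonal complement of $W/\sqrt w$ is $\sqrt w\,W^\perp$. Hence $\Phi(W,w)$ is the squared norm of the projection of $\sqrt w\,g$ onto $W/\sqrt w$.

Consider stage $r$, and assume inductively that the current space $W=V_b$ has dimension $r$. Write

$$w=w^{(r-1)},\qquad \beta=q^{(r-1)}/q^{(r)}\in(0,1]^n,$$

so that $\beta w=w^{(r)}$.

We claim that the $r$ largest entries of $\beta$ sum to $r-1$. Let $S=\{i:\lambda_rq_i\ge1\}$ and $\beta_0=\lambda_{r-1}/\lambda_r$. Then $|S|\le r$. For $i\in S$ we have $\beta_i=q_i^{(r-1)}\ge\beta_0$, and for $i\notin S$ we have $\beta_i=\beta_0$. The sum of the $r$ largest entries is therefore

$$\sum_{i\in S}q_i^{(r-1)}+\beta_0(r-|S|)=\sum_{i\in S}q_i^{(r-1)}+\beta_0\sum_{i\notin S}\lambda_rq_i=\sum_iq_i^{(r-1)}=r-1 .$$

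The numbers $\Pi_{ii}$ lie in $[0,1]$ and sum to $r$. Thus $\sum_i\beta_i\Pi_{ii}\le r-1$, and the normalizing constant in step 3 satisfies

$$\Omega=\sum_i(1-\beta_i)\Pi_{ii}\ge1 .$$

The drawn coordinate has $\Pi_{ii}>0$. So it belongs to $b$, and the new space $W'=\{d\in W:d_i=0\}$ has dimension $r-1$.

Let $h=\Pi(\sqrt w\,g)$. The space $W'/\sqrt w$ is the orthogonal complement of $\Pi e_i$ within $W/\sqrt w$. Since $\|\Pi e_i\|^2=\Pi_{ii}$ and $\langle h,\Pi e_i\rangle=h_i$,

$$\Phi(W',w)=\|h\|^2-\frac{h_i^2}{\Pi_{ii}} .$$

Averaging over the draw and using $\Omega\ge1$ gives

$$\mathbb E\,\Phi(W',w)\ \ge\ \|h\|^2-\frac1\Omega\sum_i(1-\beta_i)h_i^2\ \ge\ \sum_i\beta_ih_i^2 .$$

Now $h=\sqrt w\,(g-y)$ for some $y\in W^\perp$, so the last sum is at least $\Phi(W,\beta w)$. Conditionally on the earlier stages, we have shown that

$$\mathbb E\,\Phi(W',w^{(r-1)})\ge\Phi(W,w^{(r)}).$$

The algorithm starts from $W=V$ and deletes $n-\tau$ coordinates. It ends with $w^{(s)}=\mathbf 1$, and $\Phi(V_b,\mathbf 1)=\|P_bg\|^2$. Chaining the inequalities proves the first part of (4). The second part follows from $w^{(n-m)}\ge q$. ■

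For uniform weights $q_i=s/n$ we have $w_i^{(n-m)}=1/N$. Lemma 3 then gives

$$\|g\|_*^2\ \ge\ \mathbb E\|P_bg\|^2\ \ge\ \|Pg\|^2/N. \tag{5}$$

#### 3.1.2. FROM THE GREEDY RATE TO COORDINATE WEIGHTS

Let $f$ be quadratic with Hessian $H$. Using the pseudoinverse, define

$$C=(PHP)^+,\qquad \mathcal G=\{g:Pg\in\operatorname{range}(PHP)\}.$$

If $x^*$ is a minimizer and $x=x^*+d$ with $d\in V$, then $g=\nabla f(x)$ satisfies

$$Pg=PHPd,\qquad 2\Delta(x)=d^THd=g^TCg .$$

Both $g^TCg$ and $P_bg$ depend only on $Pg$. We may therefore take the infima in Definition 1 over $g\in\mathcal G$, with denominator $g^TCg>0$. By (5), $\mu_G>0$. If $f$ is strongly convex on the feasible set, then $\mathcal G=\mathbb R^n$.

**Lemma 4** *Let $f$ be quadratic. Put $\gamma=\pi/2$ if $f$ is strongly convex on the feasible set, and $\gamma=2(1+\ln n)$ otherwise. There is $p\in[0,1]^n$ with $\sum_ip_i=\tau$ such that*

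$$\sum_ip_ig_i^2\ \ge\ \frac{\mu_G}{\gamma}\,g^TCg\qquad\text{for all }g\in\mathcal G. \tag{6}$$

**Proof** By duality, the claim concerns positive semidefinite matrices. We round such a matrix to a random vector in $\mathcal G$ and apply the definition of $\mu_G$. See Appendix A.3. ■

Suitable weights can be found by maximizing $\mu$ over such $p$, subject to $\operatorname{diag}(p)-\mu C$ being positive semidefinite on $\mathcal G$. This semidefinite program depends only on $H$, $A$ and $\tau$.

#### 3.1.3. THE ADVANTAGE OF GREEDY SELECTION

**Theorem 5** *Under the assumptions of Section 2, the following hold for every $A$ of rank $m$.*

*(a) If $f$ is quadratic and strongly convex on the feasible set, then $\operatorname{Adv}(f)\le\dfrac\pi2\cdot\dfrac{\tau}{\tau-m}$.*

*(b) If $f$ is quadratic, then $\operatorname{Adv}(f)\le2(1+\ln n)\dfrac{\tau}{\tau-m}$.*

*(c) If $\mu_G>0$, then $\operatorname{Adv}(f)\le\dfrac{n-m}{\tau-m}$.*

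*All three bounds are sharp. For fixed $m$ and $\tau$, the suprema over $(A,f)$ in (a) and (b) are $1-o(1)$ times the stated bounds as $n\to\infty$. For every $A$ in general position, the supremum in (c) over smooth functions that are strongly convex on the feasible set equals the stated bound. For $m=1$ and $\tau=2$, all three sharpness statements hold with $A=\mathbf 1^T$.*

**Proof** Take $p$ from Lemma 4, fix $\epsilon\in(0,1)$, and run Algorithm 1 with

$$q=(1-\epsilon)\frac s\tau\,p+\epsilon\,\frac sn\,\mathbf 1 .$$

If $g\in\mathcal G$ and $y\in V^\perp$, then $g-y\in\mathcal G$ and $(g-y)^TC(g-y)=g^TCg$. Combining (4) and (6),

$$\mathbb E\|P_bg\|^2\ \ge\ (1-\epsilon)\frac s\tau\min_{y\in V^\perp}\sum_ip_i(g_i-y_i)^2\ \ge\ (1-\epsilon)\frac{s\,\mu_G}{\tau\gamma}\,g^TCg .$$

Letting $\epsilon\to0$ gives $\mu_R\ge s\mu_G/(\tau\gamma)$, which proves (a) and (b).

For (c), use (5) and $\|Pg\|\ge\|g\|_*$. The matching examples are constructed in Appendices A.4 and A.5. ■

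In the setting of [2, 14], a simpler sampler suffices.

**Corollary 6** *Let $A=\mathbf 1^T$ and $\tau=2$, and let $f$ be a quadratic that is strongly convex on the feasible set. There is a probability vector $q$, depending only on $H$, with the following property. If each iteration draws $i$ and $j$ independently from $q$ and updates $\{i,j\}$, doing nothing when $i=j$, then*

$$\mathbb E\,\Delta(x^k)\le\Big(1-\frac{2\mu_1}{\pi L}\Big)^k\Delta(x^0).$$

**Proof** Take $q=p/2$. By (6),

$$\tfrac12\mathbb E(g_i-g_j)^2=\min_{t\in\mathbb R}\sum_iq_i(g_i-t)^2\ge\frac{\mu_G}{\pi}\,g^TCg.$$

Now apply (2) and $\mu_G=2\mu_1$. ■

Between cases (a) and (c), the advantage is controlled by how much the curvature varies from point to point.

**Corollary 7** *Let $H$ be positive definite on $V$, and let $\rho>1$. Suppose that $f(x)-\frac12x^THx$ and $\frac\rho2x^THx-f(x)$ are convex on the feasible set. Then*

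$$\operatorname{Adv}(f)\le\rho\cdot\frac\pi2\cdot\frac{\tau}{\tau-m}.$$

*For every $A$ in general position, some such pair $(f,H)$ has $\operatorname{Adv}(f)\ge\frac14\min\{\rho,N\}$.*

**Proof** The upper bound follows by comparison with the quadratic $\frac12x^THx$. Both claims are proved in Appendix A.5. ■

#### 3.1.4. THE EFFECT OF BOUND CONSTRAINTS

Suppose that bounds $l\le x\le u$, possibly infinite, are added to (1). The update now minimizes the same quadratic model over feasible steps. Accordingly, we replace $\|P_b\nabla f(x)\|^2$ in the progress bound and in Definition 1 by

$$\mathcal D_b(x)=-2L\min\Big\{\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2:\ d\in V_b,\ l\le x+d\le u\Big\}.$$

**Proposition 8** *Let $A=\mathbf 1^T$, $\tau=2$ and $n\ge3$. The supremum of $\operatorname{Adv}(f)$ over strongly convex quadratics and choices of bounds lies between $\lfloor(n-1)^2/4\rfloor$ and $n(n-1)/2$.*

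**Proof** Uniform sampling draws the greedy pair with probability $1/\binom n2$, and $\mathcal D_b\ge0$. This gives the upper bound. The example for the lower bound is in Appendix A.6. ■

## 4. Conclusion

We found sharp bounds on how much greedy selection can improve the linear rate of fixed-step BCD over the best fixed sampling distribution. For a strongly convex quadratic with a sum constraint, importance sampling recovers the greedy 2-coordinate rate constant up to a factor of $\pi$. A gain that grows with the dimension becomes possible with a singular Hessian, with varying curvature, or with bound constraints. The bounds, which SVM problems have, allow the largest gain.

These results concern iteration counts. Computing the weights may cost more than solving one instance, so greedy selection remains a convenient way to obtain the rate without knowing them. We leave open the corresponding sharp constants for exact block minimization.

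## Appendix A. Additional proofs

### A.1. Standard facts

**(F1)** If $\mathcal P$ is compact and convex, $\mathcal X$ is convex, and $\varphi$ is continuous and bilinear, then $\max_{\mathcal P}\inf_{\mathcal X}\varphi=\inf_{\mathcal X}\max_{\mathcal P}\varphi$ [16].

**(F2)** Let $\zeta\in\mathbb R^n$ be a centered Gaussian vector whose covariance $R$ has unit diagonal. Then $\mathbb E[\operatorname{sign}\zeta_i\operatorname{sign}\zeta_j]=\frac2\pi\arcsin R_{ij}$. The series of $\arcsin t-t$ has nonnegative coefficients, so the Schur product theorem gives, as in [11],

$$\mathbb E[\operatorname{sign}(\zeta)\operatorname{sign}(\zeta)^T]\succeq\tfrac2\pi R.$$

**(F3)** For the same $\zeta$, we have $\Pr(\zeta_i^2>t)\le e^{-t/2}$. Hence

$$\mathbb E\max_i\zeta_i^2\le\int_0^\infty\min\{1,ne^{-t/2}\}\,dt=2(1+\ln n).$$

**(F4)** Consider an $n_1\times n_2$ matrix with independent standard Gaussian entries and $n_1\ge n_2$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ [4].

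### A.2. Proof of Proposition 2

By (2) we have $\mu_R\le\mu_G\le L$, and by (5) we have $\mu_R\ge\mu_G/N>0$. For $0<\mu\le L$, the factor $(1-\mu/L)^k$ is at most $1/2$ when $k=\lceil L\ln2/\mu\rceil\le2L/\mu$. With (3), this gives the upper bounds.

Now take any sequence of blocks. Write $g=\nabla f(x^0)$, $d^t=x^{t+1}-x^t$ and $D=f(x^0)-f(x^k)$. By (2), $\sum_{t<k}\|d^t\|^2\le2D/L$. Convexity and the Cauchy-Schwarz inequality give

$$D\le-\sum_{t<k}\langle P_{b^t}g,d^t\rangle\le\Big(\sum_{t<k}\|P_{b^t}g\|^2\Big)^{1/2}\Big(\frac{2D}{L}\Big)^{1/2}.$$

Therefore

$$f(x^0)-f(x^k)\le\frac2L\sum_{t<k}\|P_{b^t}\nabla f(x^0)\|^2. \tag{7}$$

If $k$ updates can halve $\Delta$ from every $x^0$, then (7) gives $\Delta(x^0)/2\le(2k/L)\|\nabla f(x^0)\|_*^2$ for every $x^0$. Thus $\mu_G\ge L/(8k)$.

For a random sequence whose law does not depend on $x^0$, let $\nu$ be the average of the laws of $b^0,\dots,b^{k-1}$. Taking expectations in (7) gives $\mu_R\ge\mu_\nu\ge L/(8k)$ in the same way. ■

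### A.3. Proof of Lemma 4

Let

$$\mathcal P=\Big\{p\in[0,1]^n:\sum_ip_i=\tau\Big\},\qquad \mathcal X=\{X\succeq0:\operatorname{range}X\subseteq\mathcal G,\ \operatorname{tr}(CX)=1\}.$$

Write $t(X)$ for the sum of the $\tau$ largest diagonal entries of $X$. By (F1),

$$\max_{p\in\mathcal P}\inf_{X\in\mathcal X}\sum_ip_iX_{ii}=\inf_{X\in\mathcal X}t(X).$$

It suffices to prove $t(X)\ge\mu_G/\gamma$ on $\mathcal X$. Then (6) follows by taking $X=gg^T/(g^TCg)$, and it is trivial when $g^TCg=0$.

Every $g\in\mathcal G$ satisfies

$$\mu_G\,g^TCg\le\|g\|_*^2\le\max_{b\in\mathcal B}\sum_{i\in b}g_i^2. \tag{8}$$

Fix $X\in\mathcal X$ and let $\xi$ be a centered Gaussian vector with covariance $X$. Write $\xi_i=\sqrt{X_{ii}}\,\zeta_i$, where $\zeta$ is Gaussian with unit variances. If $X_{ii}=0$, take $\zeta_i$ independent of the other entries.

**General case.** Almost surely $\xi\in\mathcal G$, and $\mathbb E\,\xi^TC\xi=1$. By (8) and (F3),

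$$\mu_G\le t(X)\,\mathbb E\max_i\zeta_i^2\le2(1+\ln n)\,t(X).$$

**Strongly convex case.** Here $\mathcal G=\mathbb R^n$, so (8) applies to $g_i=\sqrt{X_{ii}}\operatorname{sign}\zeta_i$. Its right side equals $t(X)$. By (F2), $\mathbb E\,gg^T\succeq\frac2\pi X$, and hence $\mathbb E\,g^TCg\ge2/\pi$. Thus $\frac2\pi\mu_G\le t(X)$. ■

### A.4. Proof of sharpness in Theorem 5(a) and (b)

Fix $m$, $\tau$ and a small $\epsilon>0$, and take $c=0$. Split the coordinates into groups $I_1,\dots,I_\tau$ whose sizes are within 1 of $n/\tau$. Let $\ell=\lceil\ln^2n\rceil$.

**A random matrix.** For large $n$ there is $Z\in\mathbb R^{n\times\ell}$, with rows $z_i$, satisfying the following for every group $I_j$, block $b$ and unit vector $\theta\in\mathbb R^\ell$. Here $Z_b$ consists of the rows indexed by $b$.

- (Z1) $\sum_{i\in I_j}z_i=0$.
- (Z2) $\|Z_b\|^2\le(1+\epsilon)\ell$.
- (Z3) $\|Z\theta\|^2\ge(1-\epsilon)n$.
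- (Z4) $\sum_{i\in I_j}|\langle z_i,\theta\rangle|\le(1+\epsilon)\sqrt{2/\pi}\;n/\tau$.
- (Z5) $\max_{i\in I_j}\langle z_i,\theta\rangle\ge(1-\epsilon)\sqrt{2\ln n}$.

To see this, start with independent standard Gaussian entries. We check that (Z2)–(Z5) hold with $\epsilon/2$ in place of $\epsilon$, with probability tending to 1.

For (Z2) and (Z3), apply (F4) with $t=(\ln n)^{3/4}=o(\sqrt\ell)$, using a union bound over at most $n^\tau$ blocks.

For (Z4) and (Z5), first fix $\theta$ and use $\epsilon/4$. A Chernoff bound shows that (Z4) fails with probability exponentially small in $n$. The Gaussian tail estimate $\Pr(\zeta_1>t)=e^{-(1+o(1))t^2/2}$ shows that (Z5) fails with probability at most $\exp(-n^{1-(1-\epsilon/4)^2-o(1)})$.

The unit sphere has a $1/n$-net of size at most $(3n)^\ell=e^{O(\ln^3n)}$. So both properties hold on the whole net with probability tending to 1. By (Z2), moving $\theta$ to its nearest net point changes each $\langle z_i,\theta\rangle$ by $O(\sqrt\ell/n)$. This extends both properties to the sphere.

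Finally, subtract from each row the mean of its group, which gives (Z1). Each mean has expected squared norm $\ell/|I_j|$, so all means have norm at most $n^{-1/4}$ with probability tending to 1. Every $\langle z_i,\theta\rangle$ then changes by at most $n^{-1/4}$, and (Z2)–(Z5) hold for large $n$.

**The constraints.** Let $\sigma=(1,-1,1,\dots)\in\mathbb R^\tau$. Choose an $m\times\tau$ matrix of rank $m$ with $\sigma$ in its kernel. Form $A_0$ by placing its $j$th column at every index in $I_j$. By (Z1), $A_0Z=0$.

Call $b=\{i_1,\dots,i_\tau\}$ a *transversal* if $i_j\in I_j$ for all $j$. Each transversal gives a unit vector

$$v_b=\frac1{\sqrt\tau}\sum_j\sigma_je_{i_j}\in\ker A_0.$$

The matrix $A_0$ and its transversal submatrices have full row rank. Hence $P$, and $P_b$ for transversals $b$, depend continuously on $A$ near $A_0$. Matrices in general position are dense, so we can choose one with

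$$\|Z-PZ\|\le\epsilon,\qquad \|v_b-P_bv_b\|\le\epsilon/\sqrt N\quad\text{for all transversals } b.$$

For $m=1$ and $\tau=2$ we simply take $A=A_0=\mathbf 1^T$. For $m=0$ there is nothing to choose.

By (Z3), $Z^TPZ\succeq(1-2\epsilon)nI$. By (5), every $g\in V$ and every transversal satisfy

$$|\langle v_b,g\rangle|\le\|P_bg\|+\frac{\epsilon\|g\|}{\sqrt N}\le(1+\epsilon)\|g\|_*. \tag{9}$$

**A bound for every distribution.** Every $P_b$ with $b\in\mathcal B$ has rank $s$. For a uniformly random unit vector $\theta$, (Z2) gives

$$\mathbb E_\theta\|P_bZ\theta\|^2=\operatorname{tr}(P_bZZ^T)/\ell\le(1+\epsilon)s.$$

Thus for every $\nu$ there is a unit vector $\theta$ with

$$\mathbb E_{b\sim\nu}\|P_bZ\theta\|^2\le(1+\epsilon)s. \tag{10}$$

**Example for (a).** Let $C=P(ZZ^T+I)P$ and $f(x)=\frac12x^TC^+x$. This function is strongly convex on $V$, and $C$ is its matrix from Section 3.1.2.

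For $g=Z\theta$ with $\|\theta\|=1$, we have $g^TCg\ge\|Z^TPZ\theta\|^2\ge(1-2\epsilon)^2n^2$. By (10),

$$\mu_R\le\frac{(1+\epsilon)s}{(1-2\epsilon)^2n^2}.$$

Now take any $g\in V$. Let $o_j$ be half the difference between its largest and smallest entries on $I_j$. The largest and smallest values of $\langle v_b,g\rangle$ over transversals differ by $2\sum_jo_j/\sqrt\tau$. So (9) gives

$$\sum_jo_j\le(1+\epsilon)\sqrt\tau\,\|g\|_*.$$

By (Z1), subtracting a constant from $g$ on each group does not change $Z^Tg$. Subtracting the midpoint of each range and applying (Z4),

$$\|Z^Tg\|\le\max_{\|\theta\|=1}\sum_jo_j\sum_{i\in I_j}|\langle z_i,\theta\rangle|\le(1+\epsilon)^2\,n\sqrt{\frac2{\pi\tau}}\;\|g\|_*.$$

Together with (5), this yields

$$g^TCg\le\Big((1+\epsilon)^4\frac{2n^2}{\pi\tau}+N\Big)\|g\|_*^2.$$

Since $N\le n$, we get $\mu_G\ge(1-O(\epsilon))\pi\tau/(2n^2)$ for large $n$. Hence $\operatorname{Adv}(f)\ge(1-O(\epsilon))\pi\tau/(2s)$.

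**Example for (b).** Let $f(x)=\frac12\|Z^Tx\|^2$. Since $Z^TPZ$ is invertible, $\theta=Z^Tx$ ranges over $\mathbb R^\ell$ as $x$ ranges over $V$. We have $\nabla f(x)=Z\theta$ and $2\Delta(x)=\|\theta\|^2$, so (10) gives $\mu_R\le(1+\epsilon)s$.

For a unit vector $\theta$, apply (Z5) to $\sigma_j\theta$ in each group. This gives a transversal with $\langle v_b,Z\theta\rangle\ge(1-\epsilon)\sqrt{2\tau\ln n}$. Applying (9) to $PZ\theta$,

$$\|Z\theta\|_*=\|PZ\theta\|_*\ge\frac{(1-\epsilon)\sqrt{2\tau\ln n}-\epsilon}{1+\epsilon}.$$

Hence $\operatorname{Adv}(f)\ge(1-O(\epsilon))\,2(\tau/s)\ln n$. As $\epsilon$ was arbitrary, both bounds are asymptotically sharp. ■

### A.5. Proof of sharpness in Theorem 5(c), and of Corollary 7

**The example.** Let $A$ be in general position and $c=0$. For $K,M>0$ and $g\in V$, define

$$h(g)=\tfrac12\|g\|^2+\min_{y\in V}\Big\{\tfrac K2\|y\|_*^2+\tfrac M2\|g-y\|^2\Big\},\qquad f(x)=\max_{g\in V}\{\langle g,x\rangle-h(g)\}.$$

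The second term of $h$ is a Moreau envelope, so $h$ is 1-strongly convex and $(1+M)$-smooth on $V$. By conjugacy, $f$ is 1-smooth and is $(1+M)^{-1}$-strongly convex on $V$. Moreover, $\nabla f:V\to V$ is the inverse of $\nabla h$.

Since $h$ is homogeneous of degree 2, Euler's identity gives $\Delta(x)=f(x)=h(\nabla f(x))$. Thus the infima in Definition 1 are over nonzero $g\in V$, with denominator $2h(g)$.

Taking $y=g$ and using (5) gives $2h(g)\le(N+K)\|g\|_*^2$. Hence $\mu_G\ge1/(N+K)$.

To bound $\mu_R$, draw $b'$ from Algorithm 1 with uniform weights. By (5), $\mathbb EP_{b'}\succeq P/N$. Both sides have trace $s$, so they are equal. A uniformly random unit vector $g\in V_{b'}$ therefore has $\mathbb E\,gg^T=P/(n-m)$. For every fixed block $b$,

$$\mathbb E_g\|P_bg\|^2=\frac{s}{n-m}=\frac1N .$$

So for every $\nu$ there is $g\in V$ with $\|g\|_*=\|g\|=1$ and $\mathbb E_{b\sim\nu}\|P_bg\|^2\le1/N$.

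For this $g$ and any $y$, we have $\|y\|_*+\|g-y\|\ge1$. It follows that $2h(g)\ge1+KM/(K+M)$. Combining the estimates,

$$\operatorname{Adv}(f)\ge\frac{N}{N+K}\Big(1+\frac{KM}{K+M}\Big). \tag{11}$$

With $M=K^2$ and $K\to\infty$, the right side tends to $N$. This proves sharpness in Theorem 5(c).

**Lower bound in Corollary 7.** Take $K=M=\rho-1$ and $H=I/\rho$. The hypotheses hold, and (11) gives

$$\operatorname{Adv}(f)\ge\frac{N(\rho+1)}{2(N+\rho-1)}\ge\frac14\min\{\rho,N\}.$$

**Upper bound in Corollary 7.** Let $x$ be feasible, $g=\nabla f(x)$ and $C=(PHP)^+$. For $d\in V$, the hypotheses give

$$\langle g,d\rangle+\tfrac12d^THd\le f(x+d)-f(x)\le\langle g,d\rangle+\tfrac\rho2d^THd.$$

Minimizing over $d$ yields $g^TCg/\rho\le2\Delta(x)\le g^TCg$. By strong convexity, $P\nabla f$ maps the feasible set onto $V$.

Compared with the quadratic $\frac12x^THx$, the function $f$ therefore has $\mu_G$ at most $\rho$ times as large and $\mu_R$ at least as large. Theorem 5(a) completes the proof. ■

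### A.6. Proof of the lower bound in Proposition 8

Split the coordinates into sets $I$ and $J$, with $1,2\in I$ and $|J|=\lfloor(n-1)/2\rfloor$. Impose $\sum_ix_i=0$, with $x_i\ge0$ on $I$ and $x_j\le0$ on $J$. Write $t=\sum_{i\in I}x_i$. For $0<\epsilon\le1/n$, let

$$f(x)=x_1^2+\frac\epsilon2t^2+\frac{\epsilon^2}2\|x\|^2 .$$

This quadratic is strongly convex and is minimized at 0. Every valid $L$ is at least 1, and the argument holds for all such $L$.

**Greedy selection.** Suppose that $\nabla_if(x)-\nabla_jf(x)\ge a\ge0$ and that moving $a/(2L)$ from coordinate $i$ to coordinate $j$ is feasible. Then $\mathcal D_{\{i,j\}}(x)\ge a^2/2$.

There are $i\in I$ and $j\in J$ with $x_i\ge t/n$ and $x_j\le-t/n$, and this pair allows $a=\epsilon t$. If $x_1\ge\epsilon t$, the pair $\{1,2\}$ allows $a=x_1$. In all cases,

$$\max_b\mathcal D_b(x)\ge\tfrac12\max\{\epsilon^2t^2,x_1^2\}.$$

Since $\|x\|^2\le2t^2$, we get $2\Delta(x)\le(8+2/\epsilon)\max_b\mathcal D_b(x)$. Thus $\mu_G\ge\epsilon/(2+8\epsilon)$.

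**Fixed sampling.** There are $Q=\lfloor(n-1)^2/4\rfloor$ pairs $\{i,j\}$ with $i\in I\setminus\{1\}$ and $j\in J$. Any distribution gives one of them probability at most $1/Q$. At the corresponding point $x=e_i-e_j$, we have $2\Delta(x)\ge\epsilon$, and:

- The pair $\{i,j\}$ has $\mathcal D_b(x)\le(\epsilon+2\epsilon^2)^2/2$.
- A pair within $I$ or within $J$ has $\mathcal D_b(x)\le\epsilon^4/2$.
- Every other pair has $\mathcal D_b(x)=0$, because a bound blocks its descent direction.

Therefore

$$\mu_R\le\frac\epsilon2\Big(\frac{(1+2\epsilon)^2}{Q}+\epsilon^2\Big).$$

Letting $\epsilon\to0$ shows that the supremum of $\operatorname{Adv}(f)$ is at least $Q$. ■
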